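# A Short Proof of the Individual Convergence of Nesterov's Extrapolation in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Tao, Pan, Wu, and Tao stated that the last iterate of the projected subgradient (PSG) method with Nesterov's extrapolation converges at the rate $O(1/\sqrt t)$ on nonsmooth convex problems. Their argument uses four lemmas and an unproved claim that an auxiliary sequence is bounded. We derive the rate, for the same algorithm and parameters, from one elementary inequality and one telescoping sum. The proof needs no bound on an auxiliary sequence and gives explicit constants. It covers every case in which the boundedness claim is true, every problem with a bounded solution set, and every polyhedral problem. Some restriction is unavoidable: a separate construction shows that the unrestricted statement is false for a fixed Lipschitz convex function in finite dimension.

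## I. INTRODUCTION

This article concerns the problem

$$\min f(w),\quad\text{s.t.}\quad w\in Q\tag{1}$$

where $f$ is convex, possibly nonsmooth, and $Q\subseteq\mathbb R^N$ is closed and convex.

An average of the iterates of PSG solves (1) at the optimal rate $O(1/\sqrt t)$. The convergence of the last iterate, called *individual convergence* in [1], is more delicate. With the usual stepsizes a factor $\log t$ is lost [2], [3], although a tuned constant stepsize avoids this loss in fixed dimension [4]. The loss can also be removed by building averaging into the method [5]. The main theorem of Tao *et al.* [1, Sec. IV, Th. 1] states that Nesterov's extrapolation [6] removes it as well.

We give a short proof of this rate, which rests on one change: the comparison point gives the minimizer *half* of its customary weight. The term that obstructs telescoping in [1] then disappears.

The theorem of [1] also needs a correction. It is printed with no boundedness hypothesis, and we show that in this form it is false. What we prove instead is an inequality that is valid for every problem and gives the claimed rate whenever the iterates stay within bounded distance of the solution set. This condition is weaker than the one that [1] uses without proof, and we verify it for the usual problem classes. The strongly convex and stochastic variants in [1] are not treated here.

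Section II recalls the method and the earlier analyses. Section III states the convergence theorem, and Section IV states the counterexample. The short proof is Appendix A. It does not depend on Appendix B, which builds the counterexample.

## II. NESTEROV'S EXTRAPOLATION AND ITS EARLIER ANALYSIS

With the parameters $\theta_t=2/(t+1)$ and $a_t=(t+1)^{-3/2}$ of [1], the method is

$$\begin{cases}y_t=w_t+\dfrac{t-2}{t+1}(w_t-w_{t-1})\\[2mm] w_{t+1}=P[y_t-a_tg_t],\qquad g_t\in\partial f(y_t)\end{cases}\tag{2}$$

for $t\ge1$. Here $P$ is the projection onto $Q$ and $w_1\in Q$. We put $w_0=w_1$, so that $y_1=w_1$.

*Assumption 1:* The function $f$ is finite and convex on $\mathbb R^N$, and the solution set $W^*$ of (1) is nonempty. The subgradients of $f$ on $Q$ and at the points $y_t$ have norm at most $M$.

The points $y_t$ may lie outside $Q$. The subgradient bound is stated on $Q$ in [1], but the proof of Lemma 2 there applies it at $y_t$ too.

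The analysis in [1] follows the smooth case [7]. It compares $w_{t+1}$ with $(1-\theta_t)w_t+\theta_tw^*$, where $w^*\in W^*$, and tracks

$$z_t=w_t+\tfrac{t-2}{2}(w_t-w_{t-1}).\tag{3}$$

Since the stepsize varies, the distances do not telescope. The remainder $\sum_k(a_k^{-1}-a_{k-1}^{-1})\|z_k-w^*\|^2$ is handled by asserting that $z_t$ is bounded. However, the inequality offered for this, [1, eq. (30)], only bounds $\|z_{t+1}-w^*\|^2$ by a weighted mean of its earlier values plus a term of constant order. That allows logarithmic growth. Even a bounded $Q$ does not settle the point at once, because $z_t$ need not lie in $Q$.

The closest short proofs we know concern other momentum methods. Tao, Long, Wu, and Tao [9] and Defazio and Gower [10] also rely on a bound for an auxiliary sequence, which they take from the boundedness of $Q$. Li, Liu, and Orabona [11] handle unbounded domains by shrinking each update toward the starting point. We know of no earlier complete proof for (2) itself.

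## III. NESTEROV'S EXTRAPOLATION IN NONSMOOTH OPTIMIZATION

Let $f^*$ be the optimal value, $d(w)=\operatorname{dist}(w,W^*)$, and $D_t=\max_{k\le t}d(w_k)$.

*Theorem 1:* Under Assumption 1, the iterates of (2) satisfy, for all $t\ge1$,

$$f(w_t)-f^*\le\frac{2D_t^2+4M^2}{\sqrt t}\tag{4}$$

and

$$f(w_t)\le f(w_1)+4M^2.\tag{5}$$

In particular, $f(w_t)-f^*=O(1/\sqrt t)$ in each of the following cases:

- (i) the iterates are bounded;
- (ii) $W^*$ is bounded;
- (iii) $f$ and $Q$ are polyhedral.

Three remarks relate this result to earlier work.

1) *Scope.* We have $w_{t+1}=(1-\theta_t)w_t+\theta_tz_{t+1}$, so $w_t$ is bounded whenever $z_t$ is. Case (i) therefore includes every instance on which the argument of [1] is valid. For bounded $Q$, one simply uses $D_t\le\operatorname{diam}Q$ in (4). Cases (ii) and (iii) allow $Q=\mathbb R^N$, and each includes the $l_1$-regularized hinge-loss objective.

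2) *Why the proof is short.* With the weight $\theta_t/2$ in place of $\theta_t$, the relevant sequence becomes $p_t=tw_t-(t-1)w_{t-1}$. Extrapolation moves $p_t$ a fraction $1/t$ of the way toward the iterate $w_{t-1}$. This contraction outweighs the growth of the weight $\sqrt t$ caused by the varying stepsize. Thus no summation by parts and no bound on $p_t$ are needed.

3) *Borrowed ideas.* Lemma 1 below is the standard one-step inequality [7], with nonsmoothness absorbed as in [8] and [1]. Linear weights and a sequence like $p_t$ are used for the heavy-ball method in [9]. Lowering the weight of the minimizer to gain dissipation is known for Nesterov's differential equation [12], [13]. The energy behind (5) is standard for inertial methods [14]. Our contribution is to use these devices to eliminate the boundedness step of [1].

## IV. NESTEROV'S EXTRAPOLATION WITH UNBOUNDED SOLUTION SETS

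The rate $O(1/\sqrt t)$ does not follow from Assumption 1 alone, even if the hidden constant may depend on the whole instance.

*Theorem 2:* There exist a finite $N$, a Lipschitz convex function $f$ on $Q=\mathbb R^N$ with $f^*=f(0)=0$, a starting point, and a choice of subgradients such that (2) gives

$$f(w_t)-f^*\ge\frac{\log\log t}{5\sqrt t}\quad\text{for infinitely many }t.$$

In this example, most coordinates oscillate and thereby push two others slowly away from the solution set. As in [3], a prescribed trajectory is realized by a supremum of linear forms. Circular trajectories of momentum methods appear in [15], and oscillations produce fixed-dimensional lower bounds for PSG in [4]. We also use Assouad's embedding theorem [16]. We have not tried to make $N$ small.

## V. CONCLUSION

Halving one weight reduces the optimal individual convergence of (2) to a single telescoping sum. The resulting bound holds on every closed convex domain and depends only on $M$ and the distance of the iterates from the solution set. That distance stays bounded for the usual problem classes. When it does not, the rate can fail.

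## APPENDIX

### A. Proof of the Convergence Theorem

*Lemma 1:* For every $u\in Q$,

$$2a_t[f(w_{t+1})-f(u)]\le\|y_t-u\|^2-\|w_{t+1}-u\|^2+4a_t^2M^2.$$

*Proof:* Let $r=\|w_{t+1}-y_t\|$. The subgradient inequalities at $w_{t+1}$ and $y_t$ give

$$f(w_{t+1})-f(u)\le Mr+\langle g_t,y_t-u\rangle\le2Mr+\langle g_t,w_{t+1}-u\rangle.$$

The optimality condition of the projection gives

$$2a_t\langle g_t,w_{t+1}-u\rangle\le2\langle y_t-w_{t+1},w_{t+1}-u\rangle=\|y_t-u\|^2-\|w_{t+1}-u\|^2-r^2.$$

Combine the two and use $4a_tMr-r^2\le4a_t^2M^2$. ∎

*Proof of Theorem 1:* Write $\Delta_t=f(w_t)-f^*$ and $p_t=tw_t-(t-1)w_{t-1}$. The first line of (2) says that

$$q_t:=(t+1)y_t-tw_t=\left(1-\tfrac1t\right)p_t+\tfrac1t\,w_{t-1}.$$

Let $w^*$ be the point of $W^*$ nearest to $q_t$, and take $u=(tw_t+w^*)/(t+1)$. Then

$$(t+1)(y_t-u)=q_t-w^*,\qquad(t+1)(w_{t+1}-u)=p_{t+1}-w^*.$$

Multiply Lemma 1 by $(t+1)^{5/2}$. By the convexity of $f$ and of $d^2$,

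$$2(t+1)\Delta_{t+1}-2t\Delta_t\le\sqrt{t+1}\left[\left(1-\tfrac1t\right)d(p_t)^2+\tfrac1t\,d(w_{t-1})^2-d(p_{t+1})^2\right]+\frac{4M^2}{\sqrt{t+1}}.$$

Put $V_t=2t\Delta_t+\sqrt t\,d(p_t)^2$. Since $(1-1/t)\sqrt{t+1}\le\sqrt t$ and $t+1\le2t$, we obtain

$$V_{t+1}\le V_t+\frac{2D_t^2+4M^2}{\sqrt{t+1}}.$$

Also $V_1\le2MD_1+D_1^2\le2D_1^2+4M^2$. Summing gives

$$2t\Delta_t\le V_t\le(2D_t^2+4M^2)\sum_{k=1}^tk^{-1/2}\le2\sqrt t\,(2D_t^2+4M^2),$$

which is (4).

For (5), take $u=w_t$ in Lemma 1. Since $\left(\frac{t-2}{t+1}\right)^2a_t^{-1}\le t^{3/2}$, the quantity $f(w_t)+\frac12t^{3/2}\|w_t-w_{t-1}\|^2$ increases by at most $2a_tM^2$ at step $t$. It starts at $f(w_1)$, and $\sum_{t\ge1}a_t\le2$.

Finally, $D_t$ is bounded in all three cases. This is clear in case (i). In case (ii) it follows from (5), because a closed convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [17, Cor. 8.7.1]. For case (iii), recall that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [18]. Hence $d\le C(f-f^*)$ on $Q$, and (5) applies again. ∎

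### B. Construction of the Counterexample

Put $\tau(t)=1+\log t$. The positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, do not depend on the time indices.

A *run* is a solution of (2) without projection in which $(g_t)$ is an arbitrary bounded sequence, not yet tied to any function. Runs may be scaled, and they may be placed side by side in orthogonal coordinates. In a run, the sequence (3) satisfies

$$z_{t+1}=z_t-\frac{g_t}{2\sqrt{t+1}},\qquad t(t+1)w_{t+1}=t(t-1)w_t+2tz_{t+1}.$$

Summing these identities and using $y_t=w_{t+1}+a_tg_t$, we get

$$y_t=w_1-\sum_{s<t}K_{ts}g_s,\qquad K_{ts}=\frac1{2\sqrt{s+1}}\left(1-\frac{s(s-1)}{t(t+1)}\right).\tag{6}$$

For $s<t$ we have $K_{ts}\ge a_s$ and $(1-s/t)/(2\sqrt t)\le K_{ts}\le1/(2\sqrt{s+1})$. Hence

$$\sum_{s<\min(r,t)}K_{ts}\le\sqrt r,\qquad\sum_{s<t}K_{ts}\ge\frac{\sqrt t}8\quad(t\ge2).\tag{7}$$

Set $g_\infty=0$, and call $m(s,t)=\langle g_t-g_s,y_t\rangle$ the *margin* of the run. Margins add when runs are placed side by side, and they scale quadratically. If all margins are nonnegative, then $g_t$ is a subgradient of $\sup_s\langle g_s,\cdot\rangle$ at $y_t$. The next lemma provides margin to spare.

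*Lemma 2:* There is a run in some $\mathbb R^n$ such that, for all $1\le t<\infty$ and $1\le s\le\infty$,

$$m(s,t)\ge\frac{c}{\sqrt{t\,\tau(t)}}\min\left\{1,\frac{|s-t|}t\right\}.\tag{8}$$

*Proof:* We may assume $s\ne t$. Put $\nu=\min(s,t)$. The index $s$ is finite unless stated otherwise.

*Step 1: Rotating runs.* Let $\phi$ be a smooth real function on $[1,\infty)$ with

$$\phi'\asymp t^{-1/2},\qquad\phi''=O(t^{-3/2}),\qquad\phi'''=O(t^{-5/2}).\tag{9}$$

Put $R(t)=(t+1)^{-3/2}\phi'(t)^{-2}$. Then $R\asymp t^{-1/2}$, $\kappa:=R'/R=O(t^{-1})$, and $R''/R=O(t^{-2})$. In $\mathbb C=\mathbb R^2$, prescribe $w_t=R(t)e^{i\phi(t)}$ and define $g_t=(y_t-w_{t+1})/a_t$. With $\omega=\phi'(t)$ and real error terms, Taylor's formula gives

$$\begin{aligned}w_{t\pm1}/w_t&=1\pm\kappa-\omega^2/2+O(t^{-2})+i\left[\pm\omega+O(t^{-3/2})\right],\\ y_t/w_t&=1+\kappa+\omega^2/2+O(t^{-2})+i\left[\omega+O(t^{-3/2})\right].\end{aligned}$$

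Therefore $g_t=e^{i\phi(t)}[1+O(t^{-1})+iO(t^{-1/2})]$, and so $|g_t|^2=1+O(t^{-1})$. Both $g_t$ and $\hat y=y_t/R(t)$ lie within $O(t^{-1/2})$ of $e^{i\phi(t)}$. The identity

$$2\langle g_t-g_s,\hat y\rangle=|g_s-\hat y|^2-|g_t-\hat y|^2+|g_t|^2-|g_s|^2$$

now yields

$$\sqrt t\,m(s,t)\ge c\,|e^{i\phi(s)}-e^{i\phi(t)}|^2-C/\nu.\tag{10}$$

Also $\sqrt t\,m(\infty,t)\ge c$ for large $t$.

*Step 2: Phases that separate the times.* Assouad's theorem [16], applied to the line, states that for each $0<\alpha<1$ there is a map $\Gamma$ from $\mathbb R$ into a finite-dimensional Euclidean space with $\|\Gamma(a)-\Gamma(b)\|\asymp|a-b|^\alpha$. Take the exponent $1/8$. For a smooth probability density $\chi$ supported in $[-1,1]$, define

$$\gamma(t)=\epsilon\int\Gamma\big(\tau(t)^{-1}-t^{-1/6}\xi\big)\chi(\xi)\,d\xi=\epsilon\,\Gamma\big(\tau(t)^{-1}\big)+O(t^{-1/48}).$$

For $\sigma,\eta\in(0,1]$, the partial derivatives of order $k$ of $\int\Gamma(\zeta)\eta^{-1}\chi((\sigma-\zeta)/\eta)\,d\zeta$ are $O(\eta^{-k})$. The $j$th derivatives of $\tau(t)^{-1}$ and $t^{-1/6}$ are $O(t^{-j})$. By the chain rule, $\gamma^{(k)}=O(\epsilon t^{-5k/6})$ for $k\le3$. Fix $\epsilon>0$ so small that $\|\gamma\|\le1$ and $\|\gamma'\|\le t^{-1/2}/4$.

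Use the finitely many phases $\phi=\sqrt t+\psi$, where $\psi$ is $0$, $t^{1/2}$, $t^{1/4}$, $t^{1/8}$, or a coordinate of $\gamma$. All of them satisfy (9). Put

$$\rho=\sum_\phi|e^{i\phi(s)}-e^{i\phi(t)}|^2,\qquad\delta=\min\{1,|s-t|/\nu\}\ge1/\nu.$$

Comparing a phase with the phase $\sqrt t$ shows that $\rho\ge c|\psi(s)-\psi(t)|^2$ whenever $|\psi(s)-\psi(t)|\le2$. For large $\nu$ there are two cases.

- If $\delta\le\nu^{-1/8}$, choose $\alpha\in\{1/2,1/4,1/8\}$ with $\nu^{-2\alpha}\le\delta\le\nu^{-\alpha}$. Then $c\delta\nu^\alpha\le|s^\alpha-t^\alpha|\le1$, so $\rho\ge c\delta^2\nu^{2\alpha}\ge c\delta$.
- If $\delta>\nu^{-1/8}$, use $|\tau(s)^{-1}-\tau(t)^{-1}|\ge c\delta\tau(\nu)^{-2}$. This gives $\|\gamma(s)-\gamma(t)\|\ge c\delta^{1/8}\tau(\nu)^{-1/4}-O(\nu^{-1/48})$. The first term dominates because $\delta^{1/8}>\nu^{-1/64}$. Hence $\rho\ge c\delta^{1/4}\tau(\nu)^{-1/2}$.

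In both cases,

$$\rho\ge c\,\delta\,\tau(\nu)^{-1/2}\qquad\text{and}\qquad\nu\rho\ge c\min\{|s-t|,\sqrt\nu\}.\tag{11}$$

*Step 3: Nearby times.* Place the rotating runs side by side. By (10), their total margin satisfies $\sqrt t\,m\ge c_0\rho-C_0/\nu$ for some $c_0,C_0>0$. By (11), there is an integer $J\ge3$ such that $c_0\rho\ge4C_0/\nu$ whenever $|s-t|\ge J$ and $\nu$ is large.

Append the run $w_t=\sqrt{C_0}\,a_te_t$ in $\mathbb R^J$, where the unit vectors are indexed modulo $J$. For this run,

$$y_t=\sqrt{C_0}\,a_t\left[2e_t-e_{t-1}+O(1/t)\right],\qquad g_t=\sqrt{C_0}\left[2e_t-e_{t-1}-e_{t+1}+O(1/t)\right].$$

Its margin is $C_0a_t[\mu+O(1/\nu)]$, where $\mu=0$ if $s\equiv t\pmod J$, and $\mu\ge4$ otherwise, including when $s=\infty$. For large $\nu$, it therefore adds at least $C_0/\nu$ to $\sqrt t\,m$ when $|s-t|<J$, and at least $-C_0/\nu$ in all cases.

The total now satisfies $\sqrt t\,m\ge c_0\rho/2$ for finite $s$, and $\sqrt t\,m\ge c$ for $s=\infty$. By (11), there is a $t_0$ such that (8) holds whenever $\nu\ge t_0$.

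*Step 4: Early times.* Consider the run in $\mathbb R^{t_0}$ that starts at $\frac12\sum_{j<t_0}a_je_j$, with $g_t=e_t$ for $t<t_0$ and $g_t=0$ afterwards. By (6), for $j<t_0$ the $j$th coordinate of $y_t$ equals $a_j/2$ if $t\le j$, and is at most $-a_j/2$ if $t>j$. Its margin is thus

- at least $(a_t-a_{t+1})/2$ if $t<t_0$;
- at least $a_s/2$ if $s<t_0\le t$;
- zero if $\nu\ge t_0$.

The margins of the previous runs are bounded. Appending a large multiple of this run therefore gives (8) for all pairs. ∎

The spare margin will pay for the planar force

$$h_t=t^{-1/2}\big(\tau(t)^{-3/4},\ \tau(t)^{-1}\big),\qquad h_\infty=0.$$

*Lemma 3:* There exist a Lipschitz convex function $F\ge0$ on $\mathbb R^2$ with $F(0)=0$ and a planar run with the following properties. Its extrapolated points $x_t$ satisfy

$$x_t=\big(2\tau(t)^{1/4},0\big)+O(1+\log\tau(t)).\tag{12}$$

It is driven by the vectors $b_t-h_t$, where $b_t\in\partial F(x_t)$. Finally, $F(x_t)\ge\log\tau(t)/(4\sqrt t)$ for infinitely many $t$.

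*Proof:* All implied constants in this proof are absolute. Choose integers $T_k$ such that $T_{k+1}\ge4T_k$ and the numbers $L_k=\log\tau(T_k)$ satisfy $L_{k+1}\ge100L_k$, with $L_1$ sufficiently large. Define

$$n_k=\big(-\tau(T_k)^{-1/4},1\big),\qquad F(x)=\sum_kT_k^{-1/2}\max\{0,\langle n_k,x\rangle\}.$$

Note that $1\le\langle n_j,n_k\rangle\le2$. Call $k$ *active* at time $t$ if $\langle n_k,x_t\rangle>0$. Start the run at $0$, and let $b_t$ be the sum of $T_k^{-1/2}n_k$ over the active $k$. Then $\|b_t\|\le2\sqrt2$. By (6),

$$x_t=X_t-\sum_k\lambda_k(t)n_k,$$

where

$$X_t=\sum_{s<t}K_{ts}h_s,\qquad\lambda_k(t)=T_k^{-1/2}\sum_{\substack{s<t\\k\text{ active at }s}}K_{ts}.$$

By (7), $0\le\lambda_k(t)\le\sqrt{t/T_k}$. Since $K_{ts}s^{-1/2}=1/(2s)+O(s^{-2}+st^{-2})$, we also have

$$X_t=\big(2\tau(t)^{1/4},\tfrac12\log\tau(t)\big)+O(1).$$

We prove by induction on $k$ that

$$\langle n_k,x_{T_k}\rangle\ge L_k/4\qquad\text{and}\qquad\sup_t\lambda_k(t)\le5L_k.\tag{13}$$

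Write $\ell_t=\langle n_k,x_t\rangle$ and $v_t=\langle n_k,w_t\rangle$, where $w_t$ are the iterates of the planar run. The first claim follows from

$$\ell_{T_k}\ge\tfrac12L_k-O(1)-10\sum_{j<k}L_j-2\sum_{j\ge k}\sqrt{T_k/T_j}\ge\tfrac14L_k.$$

In particular, $v_{T_k+1}=\ell_{T_k}+O(1)>0$.

For $s\ge T_k$ we have $\langle n_k,h_s\rangle\le0\le\langle n_k,b_s\rangle$, and hence $v_{s+1}\le\ell_s$. Let $r>T_k$ be the first index with $v_{r+1}\le0$, or $r=\infty$ if there is none. Then $k$ is active for $T_k\le s<r$. It is inactive for $s>r$, because $v_{r+1}\le0<v_r$ and (2) give $v_{s+1}\le\ell_s\le v_s\le0$ inductively.

For $T_k\le t<r$, inequality (7) now gives

$$0<\ell_t\le\langle n_k,X_t\rangle-\lambda_k(t)\le\sum_{s<T_k}\frac1{2s\tau(s)}-\frac18\sqrt{t/T_k}+1.$$

The sum equals $L_k/2+O(1)$. Thus $r$ is finite, and for every $t$,

$$\lambda_k(t)\le\sqrt{(r+1)/T_k}\le4L_k+O(1)\le5L_k.$$

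This proves (13). Its first part gives the lower bound on $F(x_t)$ at the times $T_k$. Its second part gives $\sum_k\lambda_k(t)\le5\sum_{T_k\le t}L_k+2=O(1+\log\tau(t))$, and (12) follows. ∎

*Proof of Theorem 2:* We first check that, for all $1\le t<\infty$ and $1\le s\le\infty$,

$$\langle h_t-h_s,x_t\rangle\le\frac C{\sqrt{t\,\tau(t)}}\min\left\{1,\frac{|s-t|}t\right\}.\tag{14}$$

For $s\ge t/2$, this follows from $\|x_t\|=O(\tau(t)^{1/4})$ and

$$\|h_t-h_s\|=O\big(t^{-1/2}\tau(t)^{-3/4}\min\{1,|s-t|/t\}\big).$$

For $s<t/2$ and large $t$, (12) shows that the first coordinate of $x_t$ exceeds the absolute value of the second. Hence $\langle h_s,x_t\rangle\ge0$, and the left side of (14) is at most $\langle h_t,x_t\rangle=O((t\tau(t))^{-1/2})$. The finitely many remaining pairs are absorbed into $C$.

Scale the run $(y_t,g_t)$ of Lemma 2 so that the constant in (8) is at least the constant in (14). On $\mathbb R^n\times\mathbb R^2$, define

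$$f(y,x)=\sup_{1\le s\le\infty}\big\{\langle g_s,y\rangle-\langle h_s,x\rangle\big\}+F(x).$$

This function is convex and $M$-Lipschitz for some $M$. It is nonnegative, because the term $s=\infty$ is zero, and it vanishes at the origin.

By (8) and (14), the supremum at $(y_t,x_t)$ is attained at $s=t$. Therefore $(g_t,b_t-h_t)\in\partial f(y_t,x_t)$, and the two runs side by side form an execution of (2) on $f$. Its iterates satisfy

$$f(w_{t+1})\ge f(y_t,x_t)-a_tM^2\ge F(x_t)-a_tM^2.$$

By Lemma 3, the right side is at least $\log\log(t+1)/(5\sqrt{t+1})$ for infinitely many $t$. ∎

The example also applies if the method is indexed from $t=0$, so that $w_1$ must come from a plain subgradient step with $a_0=1$. Start at a minimizer $v$ of $\frac12\|v-w_1\|^2-f(v)$. Every subgradient of $f$ at $v$ equals $v-w_1$, so that step lands at $w_1$.
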